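# A Scaled Pseudo Primal-Dual Algorithm: All-Integer Pivoting Bounded by the Size of a Branch-and-Bound Tree

Claude

*Autonomous unpublished manuscript*

## Abstract

Glover's pseudo primal-dual algorithm works in an integer tableau of fixed size, and its convergence theorem asserts only finiteness. This paper gives an algorithm for the same tableau whose number of pivots is controlled, on each instance, by the size of a search tree.

Let the data be integers of total length $L$, and let the sum of the $m$ variables be at most $U$ on the linear relaxation. Fix a polynomial-time rule for branching on the values of a variable. Suppose $N$ nodes of its tree have a relaxed optimum lexicographically below the integer optimum, all nodes being counted if there is no solution. The algorithm then solves the problem, or proves it infeasible, in $(N+1)\,U\,\mathrm{poly}(L)$ pivots. For zero-one problems this is within a polynomial factor of lexicographic branch and bound. For general integer variables the factor $U$ cannot be removed.

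A second version needs only quasi-polynomially many pivots on problems with a fixed number of constraints, polynomially bounded constraint coefficients, and arbitrary integer costs. In both versions the pivots are made on Gomory inequalities drawn from nonnegative combinations of the tableau columns, and all entries have polynomial length. For bounded problems with $m\ge42$, no row or column is adjoined.

## 1. Introduction

In [12] Glover showed that an all-integer method may give up dual feasibility for a time and still converge. His Theorems 4, 5 and 6 say that dual feasibility is recovered in finitely many steps, that each recovery brings an advance, and that a feasible problem is eventually solved. As with Gomory's method [13], no useful estimate of the work follows. In particular, these theorems leave open whether a method confined to such a tableau can keep pace with enumeration.

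We give a method that does so whenever the variables are polynomially bounded. For a bounded problem with integer data, the results are as follows.

* **Trees (Theorem 5).** The method takes $(N+1)\,U\,\mathrm{poly}(L)$ pivots. The tree may branch on the values of arbitrary linear forms of polynomial length. It may also use up to $\kappa$ Gomory cuts on each path, provided $m\ge4\kappa+18$.
* **Structured problems (Theorem 6).** Suppose there are $k\ge1$ constraints besides bounds on single variables, with coefficients at most $\Delta$ in absolute value. Then $(L\Delta U)^{O(k\log m)}$ pivots suffice. For two-stage problems with blocks of fixed size the bound is polynomial in $L$ and $U$. Here we require $m\ge42$.

A problem with fewer variables is first padded with variables constrained to be zero. The costs enter the polynomial factors only through their length. Neither feasibility nor an initial dual feasible tableau is assumed. Our rules of choice differ from those of [12], for which we claim no bound.

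Section 2 fixes the notation. Section 3 outlines the ideas and their relation to earlier work. The method is stated in Section 4 and analyzed in Section 5. Section 6 contains examples and comments.

## 2. Notation and Statement of the Problem

We consider the problem

$$\text{minimize } wb\quad\text{subject to } wA\ge c,\quad w\text{ integer}.\tag{1}$$

Here $w$ is a row vector of $m$ variables and the data are integers. As in [12], $A=(A^0,I)$ and $c=(c^0,0)$, so the constraints include $w\ge0$.

We assume that $P=\{w:wA\ge c\}$ is nonempty and that $\sum_i w_i\le U$ on $P$, where $U$ is a positive integer. Unbounded problems are treated in Remark 2. Let $L$ be the binary length of $A,b,c,U$.

Write $x\prec x'$ if $(xb,-xA)$ is lexicographically smaller than $(x'b,-x'A)$. This order is total, since $A$ contains $I$. The word "least" always refers to it. If (1) is feasible, $z$ denotes its least solution, which is optimal.

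A *form* is an affine function of $w$ with integer coefficients. For a set $S$ of forms, put
$$P(S)=\{w\in P: g(w)\ge0\text{ for all }g\in S\}.$$
We write $S\vdash f$ if the form $f$ satisfies $f>-1$ throughout $P(S)$. By Farkas' lemma, this says that $f\ge0$ is a Gomory inequality: it follows by rounding a nonnegative combination of the constraints of $P(S)$.

A *tableau* is given by $m$ forms $g_1,\dots,g_m$, its *current variables*, whose linear parts are a basis of $\mathbb Z^m$. Its columns express the objective and the constraints in these variables. Initially $g_i=w_i$. Its *vertex* is the integer point at which all $g_i$ vanish. The tableau is *lex negative* in the sense of [12] exactly when every edge of the cone $\{g_1,\dots,g_m\ge0\}$ leads upward in the order $\prec$.

A *pivot* replaces one variable $g_s$ by a form $f$ such that $\{g_1,\dots,g_m\}\vdash f$ and the coefficient of $g_s$ in $f$ is $\pm1$. Steps 2 and 4 of Glover's method are pivots, and so are his row subtractions. Our source constraints will be nonnegative combinations of columns and of the conditions $g_i\ge0$. Such combined columns are permitted in Section 3.2 of [12].

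Pivots keep the current variables nonnegative at every solution of (1). We call a tableau *optimal* if it is lex negative and its vertex lies in $P$. The vertex is then $z$. We call it *infeasible* if $P(\{g_1,\dots,g_m\})$ is empty.

## 3. An Outline of the Method

**3.1. Cuts and enumeration.** Cuts derived on a face can be lifted to the whole polytope; see Schrijver [18, Chapter 23] and Cook, Coullard and Turán [6]. Dadush and Tiwari [8] used this to convert an enumerative proof of infeasibility with $T$ nodes into fewer than $2T$ Gomory cuts. Fleming et al. [10] obtained a quasi-polynomial conversion for more general branching with small coefficients. For zero-one problems, Basu et al. [2], extending work of Dash, showed that disjunctive cuts match branch and bound. These conversions do not limit the number of cuts retained.

Balas, Fischetti and Zanette [1] exposed the enumeration hidden in Gomory's fractional method. Lee [16] proves finiteness of a fractional method driven by a stack of objectives, to which our ledger of Section 4 is related. Bhardwaj and Narayanan [4] give, in fixed integer dimension, a split-cut algorithm whose number of cuts is linear in the integrality gap.

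We know of no earlier all-integer method whose pivot count is polynomially bounded in terms of a branch-and-bound tree. Three obstacles have to be overcome.

**3.2. The size of the costs.** Excluding objective values one at a time multiplies the work by the integrality gap, which may be exponential in $L$. We use the scaling device with which Eisenbrand and Schulz [9] bounded the Chvátal rank of zero-one polytopes. The objective is truncated to its leading binary digits, and $2U$ levels are examined for each digit. One search tree serves for every truncation.

**3.3. The number of inequalities retained.** A path in the tree calls for one lifted inequality at each branching. We retain only the last and recover the others from it by rounding. Large coefficients were used to save space by Galesi, Pudlák and Thapen [11], whose general refutations have exponential length, and by de Rezende et al. [17]. Proofs in polynomial space go back to Cook [5]. In our construction the saving costs only a polynomial factor per operation.

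**3.4. Unimodularity.** Even two valid inequalities need not fit into one tableau, because their linear parts may belong to no common lattice basis. We therefore store $f\ge0$ as $Mf+r\ge0$, where $0\le r<M$ on $P$. The form $r$ restores unimodularity, and rounding gives $f\ge0$ back. The tableau loses dual feasibility while such forms are stored, which makes the method pseudo primal-dual in Glover's sense.

## 4. The Extension

**4.1. Trees.** A *tree rule* builds a tree of nonempty polytopes with root $P$. A node whose least point is integral is a leaf. At a node $Q$ whose least point $x$ is fractional, the rule does one of two things.

* It *branches* on a linear form $g$ with $g(x)\notin\mathbb Z$. The children are the nonempty sets $Q\cap\{g=v\}$, $v\in\mathbb Z$.
* It *cuts* with a form $g$ such that $g>-1$ on $Q$ and $g(x)<0$. The only child is $Q\cap\{g\ge0\}$, if this is nonempty.

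We assume that the rule is deterministic and runs in polynomial time, and that its forms have length bounded by a fixed polynomial in $L$. Let it make at most $\kappa$ cuts on any path. A path has at most $m$ branchings, since each lowers the dimension. Branching on single variables gives the trees of Land and Doig [15], which for zero-one problems are the usual branch-and-bound trees.

Let $N$ be the number of nodes whose least point precedes $z$, or the number of all nodes if (1) is infeasible. Any search of this tree that certifies $z$ by linear programming bounds must expand these $N$ nodes.

**4.2. A single objective.** Take the linear forms in the list $(wb,-wA)$, and discard each one that depends on its predecessors. Hermite normal form gives a basis $e_1,\dots,e_m$ of the integer linear forms such that the $i$th remaining form is a positive multiple of $e_i$ plus a combination of $e_1,\dots,e_{i-1}$. Thus $\prec$ is the lexicographic order of $(e_1,\dots,e_m)$.

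Choose positive integers $E,D$ of polynomial length such that $|e_i|\le E$ on $P$ and each vertex of each node has a common denominator at most $D$. If no tree is used, let $D=1$. Put
$$R=2ED+3,\qquad F=\sum_{i=1}^m R^{m-i}e_i .$$
If $x$ is a vertex of a node or an integer point of $P$, then
$$x\prec z\iff F(x)<F(z).\tag{2}$$
Indeed, the first nonzero difference $e_i(x)-e_i(z)$ contributes at least $R^{m-i}/D$ in absolute value. The later ones together contribute less than $2ER^{m-i}/(R-1)$.

Let $\ell$ be least such that all coefficients of $F$ have absolute value below $2^\ell$. Then $\ell$ is polynomial in $L$. For a linear form $f$, let $f^{(j)}=\lfloor f/2^j\rfloor$, rounded coefficient by coefficient. On $P$ we have
$$2^jF^{(j)}\le F\le2^jF^{(j)}+(2^j-1)U.\tag{3}$$

**4.3. The ledger.** Pivots are selected with the help of a list of forms, the *ledger*. Each entry is marked *tight* or *loose*. Let $\Phi$ be the set of points of $P$ at which all tight entries vanish and all loose entries are nonnegative. Five operations are allowed.

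* *Append* a loose entry $f$, provided $f>-1$ on $\Phi$.
* *Delete* a loose entry.
* *Fix* the last entry, which must be loose, by marking it tight.
* *Release* the last tight entry: mark it loose and delete all later entries.
* *Escalate*, provided $\Phi$ is empty: release the last tight entry $q$ and replace it by $q-1$.

Theorem 2 translates each operation into pivots. To *refute* $\Phi$ is to reach a ledger with empty $\Phi$ that consists of the present one followed by loose entries only.

A *sweep* over a linear form $g$ starts with $\Phi$ nonempty. Put $v_0=\lceil\min_\Phi g\rceil$ and $v_1=\lfloor\max_\Phi g\rfloor$, and append $g-v_0$. For $v=v_0,\dots,v_1$, fix $g-v$, try to refute the new $\Phi$, and escalate on success. By convexity, each attempt starts with a nonempty set. If all attempts succeed, the entry becomes $g-v_1-1$ and the original $\Phi$ is refuted.

**4.4. The method.**

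1. Set $\beta=-(2^\ell-1)U$, $j=\ell$ and $N_0=1$. Append $F-\beta$ to the empty ledger.
2. Set $t=\lceil(\beta-(2^j-1)U)/2^j\rceil$ and append $F^{(j)}-t$.
3. Repeat the following at most $2U$ times. Fix $F^{(j)}-t$ and call the search described below. If it refutes $\Phi$, escalate and increase $t$ by one. Otherwise release until no entry is tight, and leave this step.
4. If $2^jt>\beta$, delete $F-\beta$, set $\beta=2^jt$, and append the new $F-\beta$. Delete $F^{(j)}-t$. If $\Phi$ is empty, stop with an infeasible tableau (Theorem 1). Otherwise restore lex negativity (Theorem 3), and stop if the vertex lies in $P$.
5. If $j>0$, decrease $j$ by one. Otherwise set $j=\ell$ and double $N_0$. Return to Step 2.

The entries appended in Steps 2 and 4 are justified by (3). Steps 2–4 form a *major iteration*, and the iterations $j=\ell,\dots,0$ form a *pass*.

**4.5. The tree search.** Each call begins at the root with a count of zero. At a node $Q$ we always have $\Phi\subseteq Q$. Whenever $\Phi$ is empty, it is already refuted. Otherwise add one to the count and proceed as follows.

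* If the count exceeds $N_0$, or the least point of $Q$ is integral, abandon the whole call.
* Otherwise, if the rule cuts, append the cut and continue at the child.
* If the rule branches on $g$, sweep over $g$, continuing for each value at the corresponding child.

**4.6. The decomposition search.** This alternative uses divide and conquer on partial sums, as in the refutations of parity equations in [3, 8, 10].

A *decomposition* is a rooted tree of nonempty sets of variables. The root contains all variables. The children of a node $J$ are disjoint proper subsets of $J$, and the variables of $J$ lying in no child are *owned* by $J$. A constraint *crosses* $J$ if it involves both a variable of $J$ and a variable that is neither in $J$ nor owned by an ancestor of $J$.

The *queries* at $J$ are its owned variables, together with a maximal linearly independent set of the partial sums
$$\sum_{i\in J'}a_{ir}w_i\qquad(J'\text{ a child of }J,\ \text{constraint }r\text{ crossing }J').$$
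The *depth* $d$ is the largest total number of nodes and queries on a path from the root. Let $\Delta\ge1$ bound the absolute values of the coefficients of the queries.

Suppose the queries at the proper ancestors of $J$ have been given values, attained at some $x\in P$. An integer vector $v$ indexed by $J$ is *admissible* if two conditions hold:

* substituting $v$ for the $J$-coordinates of $x$ gives a point of $P$;
* this substitution preserves the sum over $J$ in every constraint crossing $J$.

The definition depends only on the query values. Those values determine the crossing sums, and they determine the outside variables of every other constraint involving $J$. An admissible $v$ satisfies $v\ge0$ and $\sum v_i\le U$. At the root, admissible means feasible.

We use two procedures, in which $f$ is a linear form in the variables of $J$.

**Test$(J,f,t)$** is called just after $f-t$ has been fixed. It either refutes $\Phi$ or returns an admissible $v$ with $f(v)\le t$.

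If $\Phi$ is nonempty, run nested sweeps over the queries at $J$. With all their values fixed, let $t_0$ be the value of the owned part of $f$. Call Bound$(J_i,f_i)$ for each child $J_i$, taking a largest child first, where $f_i$ is the part of $f$ on $J_i$. If a call refutes $\Phi$, continue the sweeps. Otherwise it supplies an entry $f_i-t_i$ and a vector $v_i$. Keep only the running sum of these entries in the ledger.

If finally $t_0+\sum t_i>t$, then $\Phi$ is empty and the sweeps continue. Otherwise restore the ledger to its state at the call, and return the vector made of the owned values and the $v_i$.

**Bound$(J,f)$** either refutes $\Phi$, or leaves one new entry $f-t$ and returns an admissible $v$ with $f(v)\le t$.

Set $t=-U$ and append $f^{(\ell)}-t$. For $i=\ell,\dots,0$ do the following.

* While no admissible $v$ with $f^{(i)}(v)\le t$ is in hand, fix the entry and call Test$(J,f^{(i)},t)$. After a refutation, escalate and increase $t$ by one. Otherwise release and keep the vector returned. If $i=\ell$ and $t$ reaches 1, then $\Phi$ is empty and the procedure ends.
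* If $i>0$, append $f^{(i-1)}-2t$, delete $f^{(i)}-t$, and double $t$.

In this version, the search of Step 3 is Test at the root. It is abandoned if a vector is returned.

## 5. Lemmas, Theorems, and Proofs

Call a list of forms *extendable* if their linear parts are part of a basis of $\mathbb Z^m$. For a set $S$ of forms, let $V(S)$ be the lattice of all integer vectors in the span of their linear parts. Forms $r_1,\dots,r_s$ are *free modulo $S$* if they are extendable together with a basis of $V(S)$. They are then free modulo every subset of $S$. Hermite normal form produces such forms in polynomial time whenever $s+\operatorname{rank}V(S)\le m$.

Write a nonconstant form as $f=\gamma u+f_0$, with $u$ linear and primitive and $\gamma\ge1$. Put $f^\circ=u+\lfloor f_0/\gamma\rfloor$. A tableau *carries* $S=\{f_1,\dots,f_s\}$ if it has current variables
$$M_if_i^\circ+r_i\qquad(i=1,\dots,s),$$
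where the $M_i$ are integers, $0\le r_i<M_i$ on $P$, and the $r_i$ are free modulo $S$. Nonnegative constants in $S$ are ignored. A tableau that carries $S$ also carries its subsets.

**Theorem 1.** *Let a tableau carry $S$, where $|S|\le s$ and $m\ge4s+2$, and let $S\vdash f$. In polynomial time one can find pivots leading to a tableau that carries $S\cup\{f\}$, or to an infeasible tableau if $f$ is a negative constant. The length of the new tableau is polynomial in $L$ and the length of $S\cup\{f\}$, independently of the old tableau.*

The proof rests on an exchange lemma.

**Lemma 1.** *Let $T$ be a set of current variables, let $T\vdash f$, and let $T$ together with $f$ be extendable. In polynomial time one can find pivots that preserve $T$ and make $f$ a current variable. The length of the resulting tableau is polynomial in $L$ and the length of $T\cup\{f\}$.*

**Proof of Lemma 1.** Complete the linear parts of $T\cup\{f\}$ to a basis of polynomial length. The old and new bases induce two bases of $\mathbb Z^m/V(T)$, related by a unimodular matrix.

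The algorithm of Kannan and Bachem [14] reduces a nonsingular integer matrix to Hermite normal form by polynomially many unimodular operations on pairs of rows, with all intermediate entries of polynomial length. Here the normal form is the identity. The Euclidean algorithm splits each operation into polynomially many interchanges, sign changes, and additions of a multiple of one row to another, again with polynomial lengths.

Apply the resulting transformation to the linear parts of the variables outside $T$. Then add integer combinations of the linear parts of $T$ to reach the new basis exactly. Give each linear part $u$ produced along the way the constant term $U\|u\|_\infty$. The form so obtained is nonnegative on $P$, so each operation is a pivot or a renumbering. One last pivot, justified by $T\vdash f$, gives $f$ its own constant term. ∎

**Proof of Theorem 1.** We have $\gamma f^\circ\le f\le\gamma f^\circ+\gamma-1$. Hence $f^\circ\ge0$ implies $f\ge0$, and $f>-1$ implies $f^\circ>-1$. We may therefore assume that every nonconstant form $g$ concerned equals $g^\circ$. We may also take $S=\{f_1,\dots,f_s\}$ to consist of nonconstant forms.

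The following observation is used throughout. If some forms are free modulo $S$, then after multiples of members of $S$ are added to them, they are extendable together with any one member of $S$. This holds because a primitive vector of $V(S)$ belongs to a basis of $V(S)$.

Compute $r'_0,\dots,r'_s$, free modulo $S\cup\{f\}$, from $S\cup\{f\}$ alone. Next compute $r''_1,\dots,r''_s$, free modulo the set consisting of $S$, $f$, the $r_i$ and the $r'_i$. That set has rank at most $3s+2$, so there is room. Choose constant terms making all these forms nonnegative on $P$. The $r_i$ and $r''_i$ are jointly free modulo $S$, and so are the $r'_i$ and $r''_i$.

Choose an integer $M''$ exceeding all $r''_i$ on $P$. For $i=1,\dots,s$, apply Lemma 1 twice.

* Bring in $f_i$, preserving the $s$ carrying variables. This is permitted because $M_if_i+r_i\ge0$ gives $f_i>-1$.
* Bring in $M''f_i+r''_i$, preserving $f_i$ and the other $s-1$ carrying variables.

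The observation supplies extendability in both cases.

Now let
$$\eta=\min\{\varepsilon\ge0:\ \text{some }w\in P\text{ has }f(w)\le-1\text{ and all }f_i(w)\ge-\varepsilon\}.$$
Since $S\vdash f$, this linear program is infeasible, in which case we put $\eta=1$, or has a positive value of polynomial length. Choose an integer $M'$ of polynomial length with $r'_i<M'\min(1,\eta)$ on $P$ for all $i$. Repeat the exchanges above to pass to the carrying variables $M'f_i+r'_i$.

Wherever these variables are nonnegative on $P$, all $f_i>-\eta$, and hence $f>-1$. If $f$ is a negative constant, the tableau is infeasible. If it is a nonnegative constant, we are done. Otherwise bring in $f$ and then $M'f+r'_0$, applying the observation to $S\cup\{f\}$.

The forms preserved or introduced in the last exchange were computed from $S\cup\{f\}$ alone. Lemma 1 therefore gives the length bound. ∎

**Remark 1.** It follows that any sequence of Gomory cuts holding at most $(m-2)/4$ cuts at a time can be carried out in the tableau with polynomial overhead.

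Define the *generation* of a ledger entry as one more than the largest generation present when it is appended. The first generation is 1, and escalation leaves the generation unchanged. Generations increase along the ledger, so a bound on them also bounds its length.

**Theorem 2.** *Consider a sequence of ledger operations starting from the empty ledger. Suppose that at most $\lambda$ entries are loose at once, that generations are at most $H$, and that the coefficients of the entries and their values on $P$ are at most the integer $W$ in absolute value. Let $m\ge4\lambda+10$. Then each operation can be executed with pivot count, time and space polynomial in $L$, $H$ and $\log W$. Whenever no entry is tight, the tableau carries the entries of the ledger, unless it has already become infeasible.*

We represent each entry $f$ by a *lift* $f+K\sigma$. Here $K\ge K_0=3HW$ is an integer attached to the entry, and $\sigma$ is the sum of the lifts of the earlier tight entries. The tight entries $q_1,\dots,q_k$ thus have lifts
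$$h_j=q_j+K_j\sigma_{j-1},\qquad \sigma_0=0,\quad\sigma_j=h_1+\dots+h_j .$$

**Lemma 2.** *For every $I\subseteq\{1,\dots,k\}$ we have $\{h_k\}\vdash\sum_{j\in I}h_j$.*

**Proof of Lemma 2.** Take a point of $P$ at which $h_k\ge0$. There $\sigma_{k-1}\ge-W/K_0$. The definitions give
$$\sigma_{j-1}=\frac{\sigma_j-q_j}{K_j+1},\qquad h_j=\frac{K_j\sigma_j+q_j}{K_j+1}.$$
Since $2W/K_0\le W$, downward induction on the first identity gives $\sigma_j\ge-2W/K_0$ for all $j<k$. The second then gives $h_j\ge-3W/K_0=-1/H$ for $j<k$. There are at most $H-1$ such terms, so the sum exceeds $-1$. ∎

**Proof of Theorem 2.** Between operations the tableau carries the lifts of the loose entries and, if $k\ge1$, the single form $h_k$.

*Delete and fix.* These only discard carried forms.

*Release.* Discard the lifts of the deleted entries and, if $k\ge2$, derive $h_{k-1}$ by Lemma 2. The form $h_k$ remains as the lift of the released entry.

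*Append $f$.* Let the loose entries be $f_i$, with lifts $\hat f_i=f_i+K^i\sigma_{k_i}$. There are rationals $\mu_i\ge0$ and $\nu_j$ such that
$$\psi=f-\sum_i\mu_if_i+\sum_j\nu_jq_j>-1\quad\text{on }P.$$
This follows from linear programming duality if $\Phi$ is nonempty, and from a scaled Farkas certificate otherwise. The multipliers are computed from the entries, not from their lifts. They therefore have length polynomial in $L,H,\log W$. Let $\Lambda$ be an integer of such length that bounds their absolute values.

Let $\Sigma$ be the sum of the integers attached to all present entries, and put $K=K_0+\Lambda(1+\Sigma)$. Then
$$f+K\sigma_k=\psi+\sum_i\mu_i\hat f_i+G,\qquad G=K\sigma_k-\sum_i\mu_iK^i\sigma_{k_i}-\sum_j\nu_jq_j.\tag{4}$$
Substituting $q_j=h_j-K_j\sigma_{j-1}$ expresses $G$ as a combination of the $h_j$ with coefficients at least $K-\Lambda(1+\Sigma)>0$. Clear denominators to obtain a positive multiple $\sum n_jh_j$ of $G$, and set
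$$G_a=\sum_j\lfloor n_j/2^a\rfloor\,h_j .$$
Each difference $G_a-2G_{a+1}$ is a sum of distinct $h_j$. Lemma 2 therefore gives $\{h_k,G_{a+1}\}\vdash G_a$. Starting from the zero form, we reach $G_0$ in one step per binary digit, discarding each $G_{a+1}$ after use. By (4) we can then derive the lift $f+K\sigma_k$ and discard $G_0$.

*Escalate.* Since $\Phi$ is empty, the preceding construction derives $-1+K\sigma_k$. This gives $\sigma_k>0$, so we can derive
$$\sigma_k-1=(q_k-1)+(K_k+1)\sigma_{k-1},$$
which is a lift of $q_k-1$. Discard $-1+K\sigma_k$, proceed as for a release, and then discard $h_k$.

Every derivation above starts from at most $\lambda+2$ carried forms. Theorem 1 therefore applies when $m\ge4\lambda+10$.

It remains to bound the lifts. An entry is escalated at most $2W$ times. If $K^*$ bounds the integers attached to entries of generation below $a$, then
$$K_0+\Lambda(1+HK^*)+2W$$
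bounds those of generation $a$. After $H$ generations the lengths are still polynomial. By the last assertion of Theorem 1, the lengths of the tableaus do not accumulate. ∎

The next two theorems concern recovery and advance.

**Theorem 3.** *From a tableau carrying $\{F-\beta\}$, polynomially many pivots lead to a lex negative tableau whose vertex $y(\beta)$ satisfies $F(y(\beta))=\beta$. Polynomially many more lead back to a tableau carrying $\{F-\beta\}$. The point $y(\beta)$ increases with $\beta$, and $y(F(w))=w$ for every integer $w$ with all $|e_i(w)|\le E$.*

**Proof of Theorem 3.** Since $R$ is odd, there is a unique expansion $\beta=\sum R^{m-i}\beta_i$ in integers with $|\beta_i|\le(R-1)/2$ for $i\ge2$. The sequence of digits increases lexicographically with $\beta$. Define $y(\beta)$ by $e_i(y(\beta))=\beta_i$. The final assertions follow, because $E\le(R-1)/2$.

Put
$$p_i=\sum_{a\le i}R^{i-a}(e_a-\beta_a),\qquad i=1,\dots,m .$$
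The linear parts of these forms are a basis of $\mathbb Z^m$. The forms vanish at $y(\beta)$, and $p_m=F-\beta$. On $P$,
$$|p_m-R^{m-i}p_i|\le(R-1)\sum_{a>i}R^{m-a}<R^{m-i}.$$
Hence $\{p_m\}\vdash p_i$.

Use Lemma 1 to bring in $p_m$. Then bring in the other $p_i$ one at a time, preserving only the $p$'s already present. Along the edge on which only $p_i$ increases, $e_1,\dots,e_{i-1}$ are constant and $e_i$ increases. The tableau is therefore lex negative.

To return, choose $r$ free modulo $\{p_m\}$ and $M$ with $0\le r<M$ on $P$, and bring in $Mp_m+r$. ∎

**Theorem 4.** *Let $\tau\le(2^\ell-1)U+1$ be an integer. Suppose that, throughout a pass, the search refutes $\Phi$ whenever*
$$2^jt+(2^j-1)U<\tau.\tag{5}$$
*Then each major iteration $j$ performed in this pass ends with*
$$\beta\ge\tau-(2^j-1)U.$$

**Proof of Theorem 4.** We may assume that iteration $j$ begins with $\beta\ge\tau-(2^{j+1}-1)U$. For $j=\ell$ this follows from Step 1, since $\beta$ never decreases and $U\ge1$. For smaller $j$ it is the induction hypothesis.

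If the search is abandoned at some $t$, then (5) fails, and $2^jt$ is at least the required value. Otherwise $t$ is increased $2U$ times, and its final value satisfies
$$2^jt\ \ge\ \beta-(2^j-1)U+2^{j+1}U\ >\ \tau-(2^j-1)U .$$
In both cases Step 4 gives the assertion. ∎

Put $\tau^*=F(z)$ if (1) is feasible, and $\tau^*=(2^\ell-1)U+1$ otherwise. A pass satisfying the hypothesis of Theorem 4 with $\tau=\tau^*$ ends the computation. In the feasible case $\beta\le F(z)$ always holds, since every derived inequality is valid. So the pass, if it has not stopped earlier, reaches $\beta=F(z)$ and $y(\beta)=z$. In the infeasible case it reaches $\beta>\max_PF$.

**Theorem 5.** *Let (1) satisfy the assumptions of Section 2, and let a tree rule be given with $m\ge4\kappa+18$. With the tree search, the method reaches an optimal or infeasible tableau in*
$$(N+1)\,U\,\mathrm{poly}(L)$$
*pivots. The running time has a bound of the same form, and the space is polynomial in $L$.*

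*If (1) is feasible, let $N'$ count only the nodes whose linear programming bound is strictly below the optimal cost. Then a lex negative tableau whose vertex has the optimal cost appears within $(N'+1)\,U\,\mathrm{poly}(L)$ pivots.*

**Proof of Theorem 5.** Suppose that $N_0\ge N$ and that (5) holds with $\tau=\tau^*$. By (3), each counted node contains a point, and hence a vertex, with $F<\tau^*$.

In the feasible case, (2) shows that the least point of this node precedes $z$. That point is therefore fractional, and the node is one of the $N$. Both conclusions are immediate in the infeasible case. No node is counted twice in a call, so the search is not abandoned. It refutes $\Phi$, and the pass ends the computation.

A call of the search uses $O(N_0)$ ledger operations, since a bounded number can be charged to each counted node. A pass thus uses $O((\ell+1)UN_0)$ operations and $\ell+1$ recoveries. The values of $N_0$ used sum to $O(N+1)$.

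The loose entries are $F-\beta$, at most $\kappa$ cuts, and at most one entry being swept or escalated. Thus $\lambda=\kappa+2$. The generations are $O(m+\kappa)$, and all entries have polynomial length. Theorems 2 and 3 now give the first assertion.

For the second we may assume $b\ne0$, so that $wb$ is a positive multiple of $e_1$. Let $y$ be the integer point with $e_1(y)=e_1(z)$ and $e_i(y)=-E$ for $i\ge2$. Put $\tau=F(y)$. Every point of $P$ with $F<\tau$ costs less than $z$. The argument above therefore applies to this $\tau$ as soon as $N_0\ge N'$. The pass ends with $F(y)\le\beta\le F(z)$, and Theorem 3 gives $e_1(y(\beta))=e_1(z)$. ∎

For zero-one problems we may take $U=m$, and the bound becomes $(N+1)\,\mathrm{poly}(L)$.

**Theorem 6.** *Let (1) satisfy the assumptions of Section 2 with $m\ge42$, and let a decomposition of depth $d$ be given. With the decomposition search, the method reaches an optimal or infeasible tableau in $(L\Delta U)^{O(d)}$ pivots. The running time has a bound of the same form, and the space is polynomial in $L$.*

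**Proof of Theorem 6.** We first verify the specifications of Test and Bound, by induction from the leaves.

For Test, we must show that the assembled vector is admissible. Take $x\in P$ with the current query values, and consider any constraint.

* If it crosses every child that it involves, its sum over $J$ is the same as at $x$.
* Otherwise it involves a child that it does not cross. It then involves only that child and variables owned by $J$ or its ancestors. It holds by admissibility for the child, and it does not cross $J$.

So the vector is admissible. Its value under $f$ is at most $t_0+\sum t_i\le t$.

For Bound, all coefficients of $f$ have absolute value below $2^\ell$. Hence $-U\le f^{(\ell)}\le0$ on $P$. This justifies the first entry and shows that the first round makes at most $U+1$ calls.

The form $f^{(i-1)}-2f^{(i)}$ has coefficients 0 and 1. This justifies the entry appended between rounds. It also shows that the vector in hand satisfies $f^{(i-1)}(v)\le2t+U$, where $t$ is the value before doubling. Each later round therefore makes at most $U$ calls. The last round gives the stated output.

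A vector returned at the root is feasible and has $F^{(j)}\le t$. By (2) and (3), this is impossible when (5) holds with $\tau=\tau^*$. The first pass therefore ends the computation.

The method itself, and each call of Bound, calls Test at most $2U(\ell+1)$ times. Each query takes at most $2\Delta U+1$ integer values on $P$. Multiplying along a path and summing over the at most $2m$ nodes bounds the number of ledger operations by
$$\mathrm{poly}(L)\,\bigl(2U(\ell+1)(2\Delta U+1)\bigr)^d .$$

A running sum is held during a call of Bound only if the child is not the first. Such a child has at most half the variables of its parent, so at most $\lfloor\log_2m\rfloor$ sums are held at once. Counting $F-\beta$ and two working entries gives $\lambda\le\lfloor\log_2m\rfloor+3$. The condition $m\ge4\lambda+10$ then holds for all $m\ge42$.

A completed call of Bound raises the largest generation by at most $\ell+1$. Each node on the current path thus contributes $O(m(\ell+1))$ generations, and $H$ is polynomial in $L$. All entries have polynomial length. Theorems 2 and 3 complete the proof. ∎

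**Corollary.** *Under the assumptions of Section 2, with $m\ge42$, the following bounds hold.*

*(i) Suppose there are $k\ge1$ constraints besides bounds on single variables, with coefficients at most $\Delta$ in absolute value. Then $(L\Delta U)^{O(k\log m)}$ pivots suffice.*

*(ii) Suppose there are $r$ first-stage variables and disjoint blocks of at most $s$ further variables, and no constraint involves two blocks. Then $(LU)^{O(r+s)}$ pivots suffice, whatever the coefficients.*

**Proof of the Corollary.** For (i), halve the set of variables repeatedly. A bound on a single variable crosses no node, so $d\le(2k+1)\lceil\log_2m\rceil+2$.

For (ii), let the root own the first-stage variables and take the blocks as its children. No constraint crosses a node. Hence $d\le r+s+2$, and every query is a single variable. ∎

**Remark 2.** Suppose that $P$ is unbounded but the relaxation has an optimal solution $x$, as it does under the assumptions of [12]. Let $\delta$ bound the absolute values of the subdeterminants of $A$. Cook, Gerards, Schrijver and Tardos [7] proved that, if (1) is feasible, some optimal solution differs from $x$ by at most $m\delta$ in each coordinate.

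Impose the lower bounds $w_i\ge\max(0,\lceil x_i-m\delta\rceil)$ and translate them to zero. Then adjoin one column limiting the sum of the translated variables to $U=2m^2\delta$. Feasibility and the optimal value are preserved, so the method solves every problem covered by Glover's Theorem 6.

In case (i) of the Corollary we may take $\delta=(k\Delta)^k$. This gives $(L\Delta)^{O(k^2\log m)}$ pivots without any bound on the variables.

**Remark 3.** If $m$ is too small for Theorem 5 or 6, adjoin variables constrained to equal zero, a device used in Section 6 of [12]. The tree is unchanged. In a decomposition, let the root own the new variables, which adds only a constant to $d$.

## 6. Example Problems and Comments

**Example 1 (carrying two inequalities).** The forms $w_1+w_2-1$ and $w_1-w_2$ cannot both be current variables, since their linear parts generate a sublattice of index two. For an integer $M>U$, however, the forms
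$$M(w_1+w_2-1)+w_3,\qquad M(w_1-w_2)+w_4$$
are extendable. If both are nonnegative, their sum gives $2Mw_1\ge M-U>0$. Thus the cut $w_1\ge1$, which follows from the original pair, also follows from the stored pair.

**Example 2 (the factor $U$ is needed).** For a positive integer $a$, minimize $-w_2$ subject to
$$w_2\le2aw_1,\qquad w_2\le2a(1-w_1),\qquad w\ge0 .$$
Branching on $w_1$ gives $N=1$. We may take $U=a+1$, and $L=O(\log(a+1))$.

It is known that the Chvátal closure of this triangle contains the corresponding triangle with parameter $a-1$ [18, Chapter 23]. After $t$ pivots, every current variable is nonnegative on the $t$th closure. For $t<a$, the cone of the tableau therefore contains a point of cost at most $-1$, whereas the optimal cost is 0.

Every method using the pivots of Section 2 thus needs at least $U-1$ of them. Padding with zero variables does not alter the argument. Consequently the factor $U$ in Theorem 5 cannot be replaced by $U^{1-\varepsilon}$ for any fixed $\varepsilon>0$.

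**Example 3 (the two searches differ).** Consider the maximum stable set problem on $t$ disjoint triangles, written with edge constraints. Every branch-and-bound proof that branches on single variables has size at least $2^{t+1}-2$ [2, Theorem 2.2]. Taking the triangles as the children of the root gives a decomposition of depth five. By Theorem 6, polynomially many pivots suffice, for any integer weights on the vertices.

We close by noting the limits of these results. The pivots are selected by linear programming, guided by a search, and the method is no faster than that search. The validity of each pivot can nevertheless be checked from the current tableau alone.

Many pivots use inequalities that the current vertex already satisfies, as happens in Glover's recovery phase. Theorem 4 replaces his comparison with a single simplex pivot by an error bound that is halved at each major iteration of a successful pass. We do not claim his comparison for each iteration.

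We have not tried to make the polynomial factors small. It remains open here whether the same bounds can be attained, without adjoining rows, when every source constraint must be a single original column.
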